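\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A short proof of neural network approximation power on homogeneous and heterogeneous reaction-diffusion equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reaction-diffusion equations are a common target for neural network solvers. Feng (2025) stated that solutions of the Fisher-KPP equation can be approximated uniformly by two-layer networks in one dimension and by three-layer ReLU networks in higher dimensions. The argument passes through derivative estimates and two universal approximation theorems, the second of which is proved there only for the mean error.

We give a short, self-contained proof of both statements in the uniform norm. Taking one finite difference in each coordinate of a single second-layer neuron produces a compactly supported function whose integer translates sum exactly to one. This function can be negative, but that costs only a constant. The approximating network is then one explicit sum, and its error bound is one application of the triangle inequality.

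The proof works on every bounded domain in every dimension $d$, and gives $O(\epsilon^{-d})$ neurons for Lipschitz solutions. In one dimension half of the stated number of neurons is enough, and a steady state needs at most $\lceil 2/\epsilon\rceil$, whatever the coefficients.
\end{abstract}

\section{Introduction}

The Fisher-KPP equation describes a population that diffuses through a medium while growing logistically. It is a standard model of biological invasion and tumor growth, with a diffusion coefficient that may vary from place to place.

Before a neural network is trained to solve such an equation, one would like to know that its architecture can represent the solution accurately. The main result of Feng \cite{feng} addresses this in two parts. Theorem 1 there asserts that a one-dimensional solution is uniformly within $\epsilon$ of a 2-layer network with $2\lceil\rho'/\epsilon\rceil$ neurons, where $\rho'$ is a Lipschitz constant of the solution. Theorem 2 there asserts that a higher-dimensional solution is uniformly within $\epsilon$ of a 3-layer ReLU network. We prove both parts, under the same numbers, without using any approximation theorem.

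The difficulty lies in the second part. The usual construction cuts the domain into boxes and softens the indicator of each box separately. The softened indicators do not sum to one near the faces, so the network is wrong there. We reverse the order of operations. The indicator of a box is an alternating sum of $2^d$ translates of the indicator of an orthant. We soften the \emph{orthant}, and only then form the alternating sum. Neighboring boxes now share their terms, the total telescopes to one, and there is no exceptional region to repair.

\section{Related works}

Uniform approximation by neural networks was established in 1989 by Cybenko \cite{cybenko} and by Hornik, Stinchcombe and White \cite{hornik}. In 1993 Leshno et al.\ \cite{leshno} covered nonpolynomial activations, including ReLU. These results need only one hidden layer, but they rely on the Hahn-Banach or Stone-Weierstrass theorem and give no neuron count. With two hidden layers there is also a folklore proof that convolves the target with a compactly supported bump and then replaces the integral by a Riemann sum. It involves two successive approximations, and its direct error estimate gives $O(\epsilon^{-2d})$ neurons for a Lipschitz target.

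Our ingredients have a long history. Partitioning an interval into pieces of equal variation goes back to Kahane in 1961; see DeVore \cite{devore}. In 1994 Lenze \cite{lenze} used alternating sums over the corners of grid cells to build interpolating networks. In 2013 Costarelli and Spigler \cite{costarelli}, among others, formed partitions of unity from products of telescoping differences of sigmoids. These two constructions are the closest to ours in method, but both multiply functions of different coordinates, which a ReLU network cannot do exactly. Using a ReLU of a sum as a soft conjunction is also standard. It appears in the box construction of Telgarsky's 2021 notes \cite{telgarsky}, where the error is measured in $L^1$.

Quantitative uniform bounds have required more work. In 2020 Shen, Yang and Zhang \cite{shen} controlled the region near the faces with additional layers. In 2023 Yang and Zhou \cite{yang} obtained $O(\epsilon^{-d})$ neurons for Lipschitz targets with a single hidden layer, using spherical harmonics. In 2025 Feng \cite{feng} used the box construction and bounded its mean error. That network does not satisfy the uniform bound. For the constant solution $g\equiv1$, it is at least $2$ on a face shared by two boxes, however steep its ramps are.

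Three developments of 2026 concern exactly two hidden layers. Sung \cite{sung}, building on Monico \cite{monico}, proved uniform density on compact sets by averaging over rotations, separating compact sets, and iterating as in the Tietze theorem. Hu, Jin and Xu \cite{hu} represented finite element functions exactly, with widths of the same order as ours but with a discontinuous activation in the first layer. Brunck et al.\ \cite{brunck} settled a long-standing question by showing that two hidden ReLU layers represent every continuous piecewise linear function; see also Zimmermann \cite{zimmermann}. Their theorem supplies the nonnegative finite element hat function in every dimension, and hence another route to uniform approximation. The planar hat function had been represented earlier by He, Li and Xu \cite{he}.

The existence of the approximating networks is therefore known, and our one-dimensional construction is the classical one. Our contribution is the proof in higher dimensions. Once the hat function is allowed to change sign, the exact representation theorem can be replaced by the telescoping sum of Lemma~\ref{lem:hat}. To our knowledge, this signed hat function has not been used for the purpose before.

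\section{Problem Setup}

\subsection{Domain discretization}

Let $\Omega\subset\mathbb R^d$ be a bounded domain. An affine change of the input can be absorbed into the first layer of a network, so we take $K=\overline\Omega\subset[0,1]^d$, with $K=[0,1]$ when $d=1$. For an integer $n\ge1$, the grid consists of the points $z/n$ with
\[
z\in G=\{0,1,\dots,n\}^d .
\]
Throughout, $\|\cdot\|$ is the maximum norm. The modulus of continuity of $g:K\to\mathbb R$ is
\[
\omega(\delta)=\sup\{|g(x)-g(x')| : x,x'\in K,\ \|x-x'\|\le\delta\}.
\]
If $g$ is continuous, then $\omega(\delta)\to0$ as $\delta\to0$, because $K$ is compact.

\subsection{Neural Networks}

Write $\sigma(t)=\max(t,0)$ for the ReLU and $H(t)=\mathbf 1_{t\ge0}$ for the step activation. Layers are counted as in \cite{feng}: a 2-layer network has one hidden layer, and a 3-layer network has two. The output is an affine function of the last hidden layer, and only hidden neurons are counted. The two universal approximation theorems on which \cite{feng} relies are not used here. The Appendix recovers them as consequences.

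\subsection{Reaction-Diffusion Equation}

The unknown is a density $u$ with $0\le u\le1$, and $r\ge0$ is its growth rate. Dirichlet or Neumann data are prescribed on $\partial\Omega$.

\paragraph{Homogeneous Setting}
For a constant $D>0$, the equation is $\partial_tu=D\Delta u+ru(1-u)$.

\paragraph{Heterogeneous Setting}
For a differentiable coefficient $D(x)>0$, the equation is
\begin{equation}\label{eq:kpp}
\partial_tu=\nabla\cdot\bigl(D(x)\nabla u\bigr)+ru(1-u)\qquad\text{in }\Omega .
\end{equation}
This includes the homogeneous case. By a \emph{solution} $g$ we mean either a steady state of \eqref{eq:kpp}, which is the case to which \cite{feng} reduces, or a profile $u(\cdot,T)$ at a fixed time.

\subsection{Assumptions}

The hypotheses of \cite{feng} are a bounded domain, a smooth solution, and bounded boundary data. Smoothness is used there up to the boundary, in the proof of its Lemma 3. Besides the boundedness of the domain, we need only the following.
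\begin{itemize}
\item In Theorem~\ref{thm:one}, $g$ is a classical solution and is $C^1$ on $[0,1]$.
\item In Theorem~\ref{thm:high}, $g$ is continuous on $K$.
\end{itemize}
The second condition cannot be weakened. ReLU networks are Lipschitz, so any uniform limit of them on $\Omega$ is uniformly continuous and extends continuously to $K$.

\section{Theoretical Analysis of the approximation power}

We need one lemma. Let $e_j$ be the $j$th coordinate vector, and let $(B_jf)(y)=f(y)-f(y-e_j)$ be the backward difference in that direction. Define on $\mathbb R^d$
\begin{equation}\label{eq:hat}
\psi(y)=\sigma\Bigl(1-\sum_{j=1}^d\sigma(-y_j)\Bigr),
\qquad
w(y)=(B_1\cdots B_d\psi)(y)=\sum_{s\in\{0,1\}^d}(-1)^{s_1+\dots+s_d}\,\psi(y-s).
\end{equation}
The function $\psi$ is the softened orthant. It takes values in $[0,1]$, equals $1$ if every $y_j\ge0$, and vanishes if some $y_j\le-1$. In particular $|w|\le2^d$.

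\begin{lemma}\label{lem:hat}
\textup{(a)} $w(y)=0$ whenever $\|y\|\ge1$. \quad
\textup{(b)} $\sum_{z\in G}w(y-z)=1$ for all $y\in[0,n]^d$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:hat}]
(a) As a function of $y_j$ alone, $\psi$ is constant on $[0,\infty)$ and on $(-\infty,-1]$. Hence $B_j\psi$ vanishes wherever $|y_j|\ge1$. So does $w$, since the other differences commute with $B_j$ and do not change $y_j$.

(b) The sum telescopes in each coordinate, leaving
\[
\sum_{z\in G}w(y-z)=\sum_{s\in\{0,1\}^d}(-1)^{s_1+\dots+s_d}\,\psi\bigl(y-(n+1)s\bigr).
\]
The term $s=0$ is $\psi(y)=1$. Every other term vanishes, because its argument has a coordinate at most $-1$.
\end{proof}

\subsection{Approximation of Fisher-KPP Equation}

\subsubsection{Approximation on 1D Fisher-KPP Equation}

\begin{theorem}\label{thm:one}
Let $g$ be a solution of the 1D Fisher-KPP equation, let $\rho'\ge\max|g'|$, and let $\epsilon>0$. With either the step or the ReLU activation, there is a 2-layer network $h$ with $N\le\lceil\rho'/\epsilon\rceil$ neurons such that $|h(x)-g(x)|\le\epsilon$ for all $x\in[0,1]$. If $g$ is a steady state, then also $N\le\lceil2/\epsilon\rceil$.
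\end{theorem}

Every Lipschitz constant of $g$ is an admissible $\rho'$, so this contains the bound $2\lceil\rho'/\epsilon\rceil$ of \cite{feng}.

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Put $V=\int_0^1|g'|\le\rho'$ and $N=\lceil V/\epsilon\rceil$. If $V=0$, take $h=g(0)$. Otherwise choose $0=x_0<\dots<x_N=1$ so that $|g'|$ has integral $V/N\le\epsilon$ over each $[x_i,x_{i+1}]$. Let $a_i$ be the slope of the chord of $g$ over that interval, and set $a_{-1}=0$. Take for $h$ the staircase or the broken line,
\begin{equation}\label{eq:one}
g(0)+\sum_{i=1}^{N-1}\bigl(g(x_i)-g(x_{i-1})\bigr)H(x-x_i)
\qquad\text{or}\qquad
g(0)+\sum_{i=0}^{N-1}(a_i-a_{i-1})\,\sigma(x-x_i).
\end{equation}
For $x\in[x_i,x_{i+1}]$, the value $h(x)$ lies between $g(x_i)$ and $g(x_{i+1})$, and both are within $\epsilon$ of $g(x)$.

For a steady state, $(Dg')'=-rg(1-g)\le0$. Since $D>0$, once $g'$ is negative it stays negative. Thus $g$ has at most two monotone pieces, each with values in $[0,1]$, and so $V\le2$.
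\end{proof}

\subsubsection{Approximation on high dimensional Fisher-KPP Equation}

\begin{theorem}\label{thm:high}
Let $g$ be a solution of the Fisher-KPP equation in any dimension $d$. For every $n\ge1$ there is a 3-layer ReLU network $h$, with hidden layers of sizes $d(n+2)$ and $(n+2)^d$, such that
\[
|h(x)-g(x)|\le4^d\,\omega(2/n)\qquad\text{for all }x\in K .
\]
Hence, for any $\epsilon>0$, the error is at most $\epsilon$ once $n$ is large. If $g$ is $L$-Lipschitz, any $n\ge2\cdot4^dL/\epsilon$ suffices, which gives $O(\epsilon^{-d})$ neurons as $\epsilon\to0$ for fixed $d$ and $L$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:high}]
For $z\in G$ let $p_z$ be a point of $K$ nearest to $z/n$, and set
\begin{equation}\label{eq:net}
h(x)=\sum_{z\in G}g(p_z)\,w(nx-z).
\end{equation}
By \eqref{eq:hat}, $h$ is a linear combination of the neurons $\sigma\bigl(1-\sum_j\sigma(k_j-nx_j)\bigr)$ with $k\in\{0,\dots,n+1\}^d$. These form the second hidden layer, and the $d(n+2)$ distinct functions $\sigma(k_j-nx_j)$ form the first.

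Fix $x\in K$. By Lemma~\ref{lem:hat}(a), $w(nx-z)\ne0$ requires $\|x-z/n\|<1/n$. At most $2^d$ points $z$ satisfy this. For each of them $\|p_z-z/n\|\le\|x-z/n\|$, so $\|p_z-x\|<2/n$. Lemma~\ref{lem:hat}(b) and the bound $|w|\le2^d$ now give
\[
|h(x)-g(x)|=\Bigl|\sum_{z\in G}\bigl(g(p_z)-g(x)\bigr)\,w(nx-z)\Bigr|\le2^d\cdot2^d\,\omega(2/n). \qedhere
\]
\end{proof}

\textit{Note 1.} Theorem 2 of \cite{feng} also mentions two points at distance at most $\delta/m$, the mesh size. In its proof they express the continuity of $g$, and the conclusion drawn is the uniform bound above. A two-point bound follows as well, since $|h(x)-g(x')|\le4^d\omega(2/n)+\omega(\delta/m)$ for $x,x'\in K$ with $\|x-x'\|\le\delta/m$. That proof works on a cube with partial derivatives bounded by a constant $c_\delta$, and in this situation our count applies with $L=dc_\delta$.

\textit{Note 2.} The proof of Theorem~\ref{thm:high} applies to every continuous function on a nonempty compact subset of the cube. Taking $t/T$ as one more coordinate therefore gives a single 3-layer network for a time-dependent solution that is continuous on $K\times[0,T]$.

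\textit{Note 3.} For $d=2$, the four weights at a point $(a,b)$ of the unit cell are $\sigma(1-a-b)$, $\min(a,1-b)$, $\min(b,1-a)$ and $\sigma(a+b-1)$. They are nonnegative, so $4^d$ can be replaced by $1$, and $w$ is the planar finite element hat function (compare \cite{he}). For $d=3$ we have $w(\frac12,\frac12,\frac12)=-\frac12$. Allowing such values is what lets one formula serve in every dimension.

\section{Conclusions}

Both approximation statements of \cite{feng} hold in the uniform norm, in homogeneous and heterogeneous media, with explicit networks. In one dimension it suffices to divide the variation of the solution evenly. In higher dimensions it suffices to difference a softened orthant and telescope. Neither proof needs estimates of second derivatives, a gluing lemma, or a universal approximation theorem.

Two questions are left for future work:
\begin{enumerate}
\item We have not optimized the factor $4^d$. Can an equally short construction make it polynomial in $d$?
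\item For one-dimensional steady states, the neuron count is independent of $D$, $r$ and the boundary data. Under what conditions can the dependence on $D$ and $r$ be removed in higher dimensions?
\end{enumerate}

\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

Theorems~\ref{thm:one} and~\ref{thm:high} do not depend on this appendix. Here we show that the same formulas also give the two general theorems used in \cite{feng}.

\subsection{Proof of 1D Universal Approximation Theorem}

\textit{If $g:[0,1)\to\mathbb R$ is $\rho$-Lipschitz and $\rho,\epsilon>0$, then a 2-layer network with at most $\lceil\rho/\epsilon\rceil$ neurons approximates $g$ uniformly within $\epsilon$.}

\begin{proof}
Extend $g$ continuously to $[0,1]$, and use \eqref{eq:one} with $N=\lceil\rho/\epsilon\rceil$ and $x_i=i/N$. Any two values of $g$ on one subinterval differ by at most $\rho/N\le\epsilon$, which is all that the error estimate requires.
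\end{proof}

\subsection{Proof of High Dimensional Universal Approximation Theorem}

\textit{Let $\epsilon>0$ and $0<\delta\le1$. Let $g$ be continuous on $[0,1]^d$, with $|g(x)-g(x')|\le\epsilon$ whenever $\|x-x'\|\le\delta$. Then a 3-layer ReLU network with $O_d(\delta^{-d})$ neurons approximates $g$ uniformly within $2\epsilon$.}

We have fixed $\delta$ and expressed the count in terms of it, as in \cite{telgarsky}. For a Lipschitz target $\delta$ can be taken proportional to $\epsilon$, which gives the order $\epsilon^{-d}$ stated in \cite{feng}.

\begin{proof}
Put $L=\epsilon/\delta$. Cutting the segment from $x$ to $x'$ into $\lceil\|x-x'\|/\delta\rceil$ equal pieces shows that $|g(x)-g(x')|\le\epsilon+L\|x-x'\|$. The classical Pasch-Hausdorff envelope
\[
\tilde g(x)=\min_{x'\in[0,1]^d}\bigl(g(x')+L\|x-x'\|\bigr)
\]
therefore satisfies $g-\epsilon\le\tilde g\le g$. It is $L$-Lipschitz, being a minimum of $L$-Lipschitz functions. With $n=\lceil2\cdot4^d/\delta\rceil$, the network \eqref{eq:net} built from $\tilde g$ is within $4^d\cdot2L/n\le\epsilon$ of $\tilde g$, and hence within $2\epsilon$ of $g$.
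\end{proof}

\end{document}
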